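\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\amax}{\overline{\alpha}}
\newcommand{\amin}{\underline{\alpha}}
\newcommand{\kl}[2]{\mathsf{KL}(#1\,\Vert\,#2)}

\makeatletter
\def\paragraph{\@startsection{paragraph}{4}{\parindent}{10pt}{-5pt}{\normalsize\bf}}
\makeatother

\title{Sharp KL Bounds for Probability Flows Trained by Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

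\begin{document}

\begin{abstract}
Score-based transport modeling solves a Fokker-Planck equation by moving samples along an ordinary differential equation whose score is learned from those samples. Its guarantee, due to Boffi and Vanden-Eijnden, bounds the KL error by a loss that contains the exact score of the transported density. In practice one has finitely many dependent samples, a denoising loss, and a finite timestep. We extend the guarantee to this setting, with no regularity or independence assumption on the learned score. If the denoising noise level grows faster than the exact flow stretches distances, then the KL error of the smoothed samples is at most its initial value plus one quarter of a computable loss, up to corrections that vanish with the noise level and the timestep. The constant is optimal, and the original bound is recovered in the zero-noise limit. The growth condition is sharp as well. For slower schedules, including fixed noise, the error is controlled in general only by a power of the loss, and we determine the optimal exponent.
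\end{abstract}

\maketitle

\section{Introduction}
The law of a diffusion process with drift $b_t$ and positive semidefinite diffusion matrix $D_t$ is governed by the Fokker-Planck equation
\begin{equation}\label{eq:fpe}\tag{FPE}
\partial_t\rho^*_t=-\nabla\cdot\left(b_t\rho^*_t-D_t\nabla\rho^*_t\right).
\end{equation}
In terms of the score $s^*_t=\nabla\log\rho^*_t$, this is a continuity equation with velocity $v^*_t=b_t-D_ts^*_t$. Score-based transport modeling (SBTM)~\cite{BV} replaces $s^*_t$ by a learned field $s_t$ and approximates $\rho^*_t$ by the law $\rho_t$ of the solution to
\begin{equation}\label{eq:flow}
\dot X_t=b_t(X_t)-D_t(X_t)s_t(X_t).
\end{equation}

\paragraph{Self-consistency.}
The main theorem of Boffi and Vanden-Eijnden~\cite[Proposition~1]{BV} states that, if $\rho_t$ is a regular density and $\rho_0=\rho_0^*$, then
\begin{equation}\label{eq:BV}
\frac{d}{dt}\kl{\rho_t}{\rho^*_t}\le\frac12\int|s_t-\nabla\log\rho_t|^2_{D_t}\,\rho_t\,dx,
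\end{equation}
where $|z|_D^2=z\cdot Dz$. The unknown solution does not appear on the right, so the method can be trained and checked on its own output.

\paragraph{What is computed.}
An implementation moves $n$ samples in discrete time and fits $s_t$ to them. The empirical measure of the samples has no score, so \eqref{eq:BV} does not apply to it. One can apply \eqref{eq:BV} to the pushforward of $\rho_0^*$ under the learned flow, but the training samples are not independent draws from that density, and its score depends on second derivatives of the network. Moreover, the training in~\cite{BV} is stabilized by the denoising loss of Vincent~\cite{Vincent}. This loss targets the score of $\mu_t=\gamma_\alpha*\rho_t$, where $\gamma_\alpha$ is the density of $\mathsf N(0,\alpha^2I)$. We ask whether \eqref{eq:BV} survives when $\rho_t$ is an arbitrary measure and only the score of $\mu_t$ is learned.

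\paragraph{Noise that follows the flow.}
The answer depends on how the noise level $\alpha$ varies in time. Denoising is almost blind to structure at scales below $\alpha$, and the flow can stretch such structure until it becomes visible. At a fixed noise level this effect destroys the linear bound. The bound is restored when $\dot\alpha_t/\alpha_t$ exceeds the stretching rate $\lambda_t$ of $v^*_t$.

\subsection{Contributions}
\begin{itemize}[leftmargin=.2in]
\item We extend \eqref{eq:BV} to arbitrary initial measures, measurable scores, and a denoising form of the loss, provided that $\dot\alpha_t/\alpha_t>\lambda_t$ (Proposition~\ref{prop:main}). The loss enters with the optimal constant $1/4$. The diffusion may be degenerate and depend on space, and the dependence on the dimension is explicit and polynomial.
\item We prove the corresponding bound for $n$ samples moved by forward Euler (Proposition~\ref{prop:euler}). It holds for every realization of the training, and no constant depends on the network or the optimizer.
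\item For a general schedule, we bound the error by the loss raised to any power below $\theta=\exp\big(-2\int_0^T(\lambda_t-\dot\alpha_t/\alpha_t)_+dt\big)$ (Proposition~\ref{prop:holder}).
\item We show that $\theta$ cannot be improved, even for unit diffusion and exact initial data (Proposition~\ref{prop:sharp}). Thus $\lambda_t$ is the threshold for linear control.
\end{itemize}

\subsection{Notation and assumptions}
The domain $\Omega$ is $\R^d$ or $\Tor^d=\R^d/\mathbb Z^d$, and functions on $\Tor^d$ are viewed as periodic functions on $\R^d$. We fix $T<\infty$ and a positive probability density $\rho^*_t$ that solves \eqref{eq:fpe} classically on $[0,T]$. We assume that $0\preceq D_t(x)\preceq\bar DI$, that $v^*$ is $C^1$ in $(t,x)$ and $C^2$ in $x$, and that
\begin{equation}\label{eq:A}\tag{A}
|\nabla s^*_t|\le K,\qquad|\nabla v^*_t|\le L,\qquad|\nabla^2v^*_t[z,z]|\le M|z|^2.
\end{equation}
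Matrices carry the operator norm, and $(\nabla v)_{ij}=\partial_jv_i$. The first two bounds are the Lipschitz conditions used in~\cite{BV} to define the probability flow, and the third is additional. All three hold for Ornstein-Uhlenbeck processes with nondegenerate Gaussian data. Some refinements use
\begin{equation}\label{eq:B}\tag{B}
s^*,\quad\nabla^2s^*,\quad\nabla^3v^*\quad\text{are continuous and bounded on }[0,T]\times\Omega .
\end{equation}
On $\Tor^d$, both assumptions hold whenever the coefficients and $\rho^*$ are smooth.

A \emph{stretching rate} is a continuous function $\lambda_t$ with
\[
z\cdot\nabla v^*_t(x)z\le\lambda_t|z|^2\qquad\text{for all }x,z.
\]
A \emph{noise schedule} is a $C^1$ function $\alpha:[0,T]\to(0,1]$. Its growth rate is $\Lambda_t=\dot\alpha_t/\alpha_t$, and its extreme values are $\amin\le\amax$. We enlarge $L$ so that $|\lambda_t|,|\Lambda_t|\le L$.

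Under \eqref{eq:A} alone, the constants $C$ depend only on $K,L,M,\bar D,T$ and the margin $\kappa$ introduced below. Under \eqref{eq:B}, they may also depend on $d$ and on the bounds in \eqref{eq:B}. They never depend on $s_t$, $\rho_t$, or the size of $\alpha$.

\section{Related work}
\paragraph{Self-consistent solvers.}
The self-consistency principle appears in~\cite{BV} and in Shen et al.~\cite{Shen}. The density $\rho_t$ solves a Fokker-Planck equation with drift $b_t+D_t(\nabla\log\rho_t-s_t)$. For nondegenerate diffusion, the entropy estimate of Bogachev, R\"ockner and Shaposhnikov~\cite{BRS} therefore already gives the time integral of \eqref{eq:BV} with constant $1/4$. We claim no novelty for that constant at zero noise. Bounds of this type have been extended to mean-field equations~\cite{LWX,SW} and to reaction-diffusion equations~\cite{HL}. All of them involve the score of the unsmoothed density.

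\paragraph{Finite samples and finite timesteps.}
Lu, Wu and Xiang~\cite{LWX} decompose the error into sampling, network and timestep contributions. Ilin, Sushko and Hu~\cite{ISH} prove entropy decay for a trained sampler, assuming that the empirical loss is close to the population loss. Li and Liu~\cite{LL} bound the population loss of an Euler scheme for networks with bounded derivatives, using a batch independent of the training data. Our estimate is deterministic and applies to the training samples themselves, so it needs no comparison between empirical and population losses.

\paragraph{Mollified particle methods.}
Kernel approximations of the score go back at least to Degond and Mustieles~\cite{DM}; see~\cite{ABPR,Bala} for recent quantitative results on related dynamics. When our loss vanishes and $\alpha$ is fixed, \eqref{eq:flow} is a blob method of the type studied in~\cite{CCP,CESW}. Our subject is the dependence of the error on a nonzero loss. Commutators between transport and convolution are a classical tool~\cite{DL}, and heat-kernel smoothing of empirical measures is used for mean-field limits in~\cite{NS}.

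\paragraph{Analytical tools.}
Growing kernels occur in core-spreading vortex methods~\cite{Leonard}, where they model viscosity. Here the growth absorbs a commutator, much as a shrinking radius of analyticity absorbs a loss of derivatives~\cite{LO}. Bounds on the score difference of two Gaussian mixtures by their Hellinger distance, with logarithmic losses, are known in empirical Bayes theory~\cite{JZ,SG}. We need a bound of this kind with the exact leading constant, which we obtain from the Dirichlet quotient argument of Bardos and Tartar~\cite{BT}. Our lower bound uses the Fej\'er kernel as in the theory of power sums~\cite{Montgomery}.

\section{Methodology}
\subsection{Transport modeling with a denoising loss}
Let $s_t$ be measurable. Let $X_t$ be any process with absolutely continuous paths that solves \eqref{eq:flow} and satisfies
\begin{equation}\label{eq:energy}
\E|X_0|^2+\E\int_0^T|\dot X_t|^2dt<\infty.
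\end{equation}
Its law $\rho_t$ need not have a density. For a system of $n$ samples, $X_t$ is a sample with a uniformly chosen index, and $\rho_t$ is the empirical measure.

Let $\xi\sim\mathsf N(0,I)$ be independent of $X$. Then $Y_t=X_t+\alpha_t\xi$ has density $\mu_t=\gamma_{\alpha_t}*\rho_t$. We define the error and the loss by
\begin{equation}\label{eq:loss}
\cH_t=\kl{\mu_t}{\rho^*_t},\qquad
\ell_t=\int_\Omega\big|s_t-\gamma_{\alpha_t}*\nabla\log\mu_t\big|^2_{D_t}\,d\rho_t,\qquad
\cL=\int_0^T\ell_t\,dt.
\end{equation}
For an empirical measure, $\mu_t$ is an explicit Gaussian mixture. The loss is then determined by the sample positions and the values of $s_t$ and $D_t$ there.

This is the quantity that denoising controls. For a model $f$, let $\Delta_t(f)$ be the excess of the denoising loss $\E|f(Y_t)+\xi/\alpha_t|^2$ over its minimum among all fields. Then $\Delta_t(f)=\int|f-\nabla\log\mu_t|^2\mu_t$ by~\cite{Vincent}, or by \eqref{eq:tweedie} below. Jensen's inequality gives
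\begin{equation}\label{eq:dsm}
\sqrt{\ell_t}\le\sqrt{\bar D\,\Delta_t(f)}+\Big(\int_\Omega|s_t-\gamma_{\alpha_t}*f|_{D_t}^2\,d\rho_t\Big)^{1/2}.
\end{equation}
The last term vanishes if the samples are moved with the noise-averaged model $s_t=\gamma_{\alpha_t}*f$. For the choice $s_t=f$ made in~\cite{BV}, it can be estimated from evaluations of $f$.

\begin{proposition}[Linear control of the KL divergence]\label{prop:main}
Assume \eqref{eq:A}, and suppose that $\Lambda_t\ge\lambda_t+\kappa$ on $[0,T]$ for some $\kappa>0$. Then $\cH_t$ is absolutely continuous, and for almost every $t$
\begin{equation}\label{eq:rate}
\frac{d}{dt}\cH_t\le\frac14\Big(\sqrt{\ell_t}+\alpha_tK\sqrt{\bar Dd}\Big)^2+\frac{\alpha_t^2}{\kappa}\Big(4KL^2(d+2\cH_t)+\tfrac12M^2d^2\Big).
\end{equation}
Consequently, with $C$ independent of $d$,
\begin{equation}\label{eq:mainA}
\sqrt{\cH_T}\le e^{C\amax^2}\Big(\sqrt{\cH_0+\tfrac14\cL}+Cd\,\amax\Big).
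\end{equation}
If \eqref{eq:B} also holds, then
\begin{equation}\label{eq:mainB}
\sqrt{\cH_T}\le\sqrt{\cH_0+\tfrac14\cL}+C\amax^2.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:main}. The correction in \eqref{eq:mainB} has the order of the error made by smoothing the exact solution. The proof also shows that, under \eqref{eq:A},
\begin{equation}\label{eq:score}
\int_0^T\!\!\int_\Omega|s_t-s^*_t|^2_{D_t}\,d\rho_t\,dt\le C\big(\cH_0+\cL+d^2\amax^2\big).
\end{equation}
A small loss thus certifies the sample velocities as well as the density.

Sending the noise to zero recovers the integrated form of \eqref{eq:BV}, with the better constant.

\begin{corollary}[Zero-noise limit]\label{cor:zero}
Assume \eqref{eq:A}, $\rho_0=\rho_0^*$, and that $\rho_t$ has a density with $\int_0^T\!\int|\nabla\log\rho_t|^2\rho_t<\infty$. Then
\[
\kl{\rho_T}{\rho^*_T}\le\frac14\int_0^T\!\!\int_\Omega|s_t-\nabla\log\rho_t|^2_{D_t}\,\rho_t\,dx\,dt.
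\]
\end{corollary}

This is also proven in Appendix~\ref{app:main}. Section~\ref{sec:gauss} shows that $1/4$ is optimal here, and hence in \eqref{eq:mainA}.

\subsection{Sequential transport modeling}
Let $t_k=k\Delta t$ and $T=N_T\Delta t$. The sequential algorithm of~\cite{BV} updates the samples by
\begin{equation}\label{eq:euler}
X^i_{t_{k+1}}=X^i_{t_k}+\Delta t\,\big(b_{t_k}-D_{t_k}s_{t_k}\big)(X^i_{t_k}),\qquad i=1,\dots,n.
\end{equation}
We allow arbitrary initial positions, and $s_{t_k}$ may depend on the samples in any way. At the grid times, $\cH_{t_k}$ and $\ell_{t_k}$ are defined by \eqref{eq:loss} for the empirical measure. Put $V(x)=\sup_t|\partial_tv^*_t(x)|+L\sup_t|v^*_t(x)|$ and
\[
\vartheta=\frac{\bar D\Delta t}{\amin^2}\Big(5d+2\log n+\frac K2+\frac{L^2\Delta t}{\kappa}\Big),\qquad
\cR=\frac{\Delta t^2}{\kappa\amin^2}\sum_{k=0}^{N_T-1}\frac{\Delta t}{n}\sum_{i=1}^nV(X^i_{t_k})^2.
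\]

\begin{proposition}[Fully discrete control]\label{prop:euler}
Assume \eqref{eq:A}, $\Lambda_t\ge\lambda_t+\kappa$, and $\vartheta\le1/2$. Then the scheme \eqref{eq:euler} satisfies \eqref{eq:mainA} with $\cH_0+\frac14\cL$ replaced by
\[
\cH_0+\frac{1}{4(1-\vartheta)}\sum_{k=0}^{N_T-1}\ell_{t_k}\Delta t+\cR.
\]
Under \eqref{eq:B}, it satisfies \eqref{eq:mainB} with the same replacement. The constants do not depend on $n$ or $\Delta t$.
\end{proposition}

The proof is in Appendix~\ref{app:euler}. We comment on the two terms that are not part of the loss.

\paragraph{The timestep.}
The condition $\vartheta\le1/2$ is a parabolic restriction of the form $\Delta t\lesssim\alpha^2/(d+\log n)$. It involves no Lipschitz constant of the network. If $V$ is bounded, as it is on $\Tor^d$, then $\cR=O(\Delta t^2/\alpha^2)$.

\paragraph{The initial error.}
If $\rho_0=\rho^*_0$, convexity of the KL divergence and \eqref{eq:A} give
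\begin{equation}\label{eq:init}
\cH_0\le\E\big[\log\rho^*_0(X_0)-\log\rho^*_0(X_0+\alpha_0\xi)\big]\le\tfrac12Kd\alpha_0^2.
\end{equation}
For $n$ samples, $\cH_0$ is the error of a kernel density estimate of the known density $\rho_0^*$, and it can be evaluated before the run. For independent samples on $\Tor^d$ under \eqref{eq:B}, the usual bias-variance bound for the $\chi^2$ divergence shows that its mean is $O(\alpha_0^4+n^{-1}\alpha_0^{-d})$. With $\alpha_0\asymp n^{-1/(d+4)}$ and $\Delta t\le\alpha_0^3$, the mean of $\cH_T$ is therefore at most a constant times the mean loss plus $O(n^{-4/(d+4)})$. This term suffers from the curse of dimensionality of kernel estimation.

\subsection{Fixed and slowly growing noise}
For a general schedule, define
\[
\theta=\exp\Big(-2\int_0^T(\lambda_t-\Lambda_t)_+\,dt\Big)\in(0,1],\qquad\cE=\cH_0+\cL+\amax^4.
\]

\begin{proposition}[H\"older control]\label{prop:holder}
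Assume \eqref{eq:A} and \eqref{eq:B}. For every $\eta>0$ there is $\cE_0>0$, depending only on $\eta,d,T,\bar D$ and the bounds in these assumptions, such that every solution of \eqref{eq:flow} with \eqref{eq:energy} and $\cE\le\cE_0$ satisfies
\[
\cH_T\le\cE^{\theta-\eta}.
\]
\end{proposition}

\begin{proposition}[Optimality of the exponent]\label{prop:sharp}
Let $T>1$, and let $\lambda_t\ge0$ be smooth and vanish on $[0,1]$. Let $\Lambda_t$ be continuous with $0\le\Lambda_t\le\lambda_t$ and $\theta<1$. There is a Fokker-Planck equation on $\Tor^1$ with $D=1$, smooth drift, $\rho_0^*=1$, and stretching rate $\lambda_t$ that has the following property. For each large integer $n$ there are a schedule with growth rate $\Lambda_t$ and a solution of \eqref{eq:flow} with \eqref{eq:energy} and $\rho_0=\rho_0^*$ such that
\[
\cH_0=0,\qquad\cL=O(n^{-2}),\qquad\amax^2=O(n^{-2}\log n),\qquad\cH_T\ge n^{-2\theta-o(1)}.
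\]
\end{proposition}

These results are proven in Appendices~\ref{app:holder} and~\ref{app:sharp}. In Proposition~\ref{prop:sharp} we have $\cH_T\ge(\cH_0+\cL+\amax^2)^{\theta+o(1)}$. Hence the exponent in Proposition~\ref{prop:holder} cannot exceed $\theta$, and both \eqref{eq:mainA} and \eqref{eq:mainB} fail for these schedules, whatever the constants. Fixed noise is the case $\Lambda_t=0$.

\section{Examples}
\subsection{A drifting Gaussian}\label{sec:gauss}
\paragraph{Setup.}
Take $\Omega=\R$, $b=0$, $D=1$ and $\rho_0=\rho_0^*=\mathsf N(0,\sigma^2)$. The process $X_t=X_0\sqrt{1+2t/\sigma^2}+ct$ has law $\rho_t=\mathsf N(ct,\sigma^2+2t)$ and solves \eqref{eq:flow} with $s_t=\nabla\log\rho_t-c$.

\paragraph{Results.}
The loss in Corollary~\ref{cor:zero} is $c^2T$, and the error is $c^2T^2/(2\sigma^2+4T)$. Their ratio tends to $1/4$ as $\sigma\to0$. A smaller constant in \eqref{eq:mainA} would pass to the zero-noise limit, so none is possible.

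\subsection{Harmonically interacting particles}
\paragraph{Setup.}
The first experiment in~\cite[Section~4.1]{BV} is an Ornstein-Uhlenbeck process in dimension $100$. It has $D=\frac14I$, initial covariance $C_0=\frac14I$, and a symmetric drift matrix $\Gamma$ with eigenvalues $1$ and $\frac12$.

\paragraph{Results.}
The covariance $C_t$ has eigenvalues $\frac14$ and $c_t=\frac12-\frac14e^{-t}$. Since $\nabla v^*_t=DC_t^{-1}-\Gamma$, we may take $M=0$ and $\lambda_t=\dot c_t/(2c_t)$, so that $\exp\int_0^\infty\lambda_t\,dt=\sqrt2$. With $\kappa=1/T$, Propositions~\ref{prop:main} and~\ref{prop:euler} apply to a schedule whose total growth is less than $\sqrt2e$, for every horizon $T$.

\section{Outlook and conclusions}
The self-consistency bound extends to denoising on finitely many dependent samples in discrete time, provided that the noise grows faster than the flow stretches. Below this threshold, the optimal control is a power of the loss. The estimates concern the smoothed law, as they must for empirical measures, and choosing the schedule requires an upper bound on the stretching rate. Like \eqref{eq:BV}, they convert a small loss into a small error and do not assert that training reaches a small loss. For flows that keep stretching, an isotropic noise level must grow exponentially. It would be useful to know whether noise covariances adapted to each sample can avoid this.

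\appendix
\numberwithin{equation}{section}

\section{Formulas for the smoothed law}
We drop the time index when it is fixed, and write
\[
p=\nabla\log\mu,\qquad g=p-s^*,\qquad J=\alpha^2\,\E|g(Y)|^2,\qquad\bar f=\gamma_\alpha*f.
\]
On $\Tor^d$, conditioning on $Y$ means conditioning on $Y$ modulo $\mathbb Z^d$. Differentiating the Gaussian kernel gives Tweedie's formulas
\begin{equation}\label{eq:tweedie}
\E[\xi\,|\,Y]=-\alpha p(Y),\qquad\E[\xi\xi^\T|\,Y]=I+\alpha^2\frac{\nabla^2\mu}{\mu}(Y).
\end{equation}
In particular,
\begin{equation}\label{eq:hess}
\alpha^2\nabla^2\log\mu(Y)=\operatorname{Cov}(\xi\,|\,Y)-I,\qquad\E|\alpha p(Y)|^q\le\E|\xi|^q\quad(q\ge1).
\end{equation}

\subsection{Evolution of the KL divergence}
\begin{lemma}\label{lem:chain}
Assume \eqref{eq:A}. Let $X_t$ be any process with absolutely continuous paths that satisfies \eqref{eq:energy}. Then $\cH_t$ is finite and absolutely continuous, and for almost every $t$
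\begin{equation}\label{eq:chain}
\dot\cH=\E\big[(\dot X-v^*(X))\cdot g(Y)\big]+\cC,\qquad
\cC:=\E\big[(v^*(X)-v^*(Y)+\Lambda\alpha\xi)\cdot g(Y)\big].
\end{equation}
\end{lemma}

\begin{proof}
The densities $\mu_t$ are uniformly bounded and have uniformly bounded second moments. Hence $\sup_t\int\mu_t\log^2\mu_t<\infty$, as one sees by separating the set $\{\mu_t(y)<e^{-|y|}\}$. For each $y$, the function $t\mapsto\mu_t(y)$ is positive and absolutely continuous. Differentiating the kernel gives
\[
\int_\Omega\phi\,\partial_t\mu_t=\E\Big[\phi(Y)\Big(\frac{\dot X\cdot\xi}{\alpha}+\Lambda(|\xi|^2-d)\Big)\Big].
\]
For $\phi=1+\log\mu_t$, the random variable on the right is absolutely integrable over time and probability, by Cauchy-Schwarz. By Fubini's theorem, $\int\mu_t\log\mu_t$ is absolutely continuous. Gaussian integration by parts in $\xi$ shows that its derivative is $\E[\dot Y\cdot p(Y)]$, where $\dot Y=\dot X+\Lambda\alpha\xi$.

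Next, \eqref{eq:fpe} gives $\partial_t\log\rho^*=-v^*\cdot s^*-\nabla\cdot v^*$. Since $s^*$ and $v^*$ grow at most linearly, we may differentiate along paths and take expectations:
\[
\frac{d}{dt}\E\log\rho^*_t(Y)=\E\big[(\dot Y-v^*(Y))\cdot s^*(Y)\big]-\E\,\nabla\cdot v^*(Y).
\]
Finally, $\E\,\nabla\cdot v^*(Y)=-\E[v^*(Y)\cdot p(Y)]$. Subtracting yields $\dot\cH=\E[(\dot Y-v^*(Y))\cdot g(Y)]$, which is \eqref{eq:chain}.
\end{proof}

\subsection{The commutator}
The next lemma concerns a fixed time and an arbitrary law of $X$ with finite second moment.

\begin{lemma}\label{lem:comm}
Under \eqref{eq:A}, for every $\varepsilon>0$,
\begin{equation}\label{eq:commA}
\cC\le(\lambda-\Lambda+\varepsilon)J+\frac{\alpha^2}{\varepsilon}\Big(4KL^2(d+2\cH)+\tfrac12M^2d^2\Big).
\end{equation}
If \eqref{eq:B} also holds, then
\begin{equation}\label{eq:commB}
\cC\le(\lambda-\Lambda+\varepsilon)J+C_\varepsilon\big(\alpha^2\sqrt{\cH}+\alpha^4\big).
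\end{equation}
\end{lemma}

\begin{proof}
Write $v^*(X)-v^*(Y)=-\alpha\nabla v^*(Y)\xi+R$, where $|R|\le\frac12M\alpha^2|\xi|^2$. Conditioning on $Y$ and using \eqref{eq:tweedie}, with all fields evaluated at $Y$, we get
\begin{equation}\label{eq:split}
\begin{aligned}
\cC&=\alpha^2\,\E\big[g\cdot(\nabla v^*-\Lambda I)(g+s^*)\big]+\E[R\cdot g]\\
&\le(\lambda-\Lambda)J+\alpha^2\,\E\big[g\cdot(\nabla v^*-\Lambda I)s^*\big]+\E[R\cdot g].
\end{aligned}
\end{equation}

\emph{Proof of \eqref{eq:commA}.} Since $\E|\xi|^4\le4d^2$, the last two terms in \eqref{eq:split} sum to at most
\[
\alpha\sqrt J\Big(2L\big(\E|s^*(Y)|^2\big)^{1/2}+Md\Big)\le\varepsilon J+\frac{\alpha^2}{\varepsilon}\Big(2L^2\,\E|s^*(Y)|^2+\tfrac12M^2d^2\Big).
\]
To bound the moment, integrate $\rho^*(x+z)\ge\rho^*(x)\exp(z\cdot s^*(x)-K|z|^2/2)$ over $x$. This gives $\int e^{z\cdot s^*}\rho^*\le e^{K|z|^2/2}$. Averaging over $z\sim\mathsf N(0,I/(2K))$ gives $\int e^{|s^*|^2/(4K)}\rho^*\le2^{d/2}$. The entropy inequality $\int\phi\,\mu\le\cH+\log\int e^\phi\rho^*$ then yields $\E|s^*(Y)|^2\le2K(d+2\cH)$, and \eqref{eq:commA} follows.

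\emph{Proof of \eqref{eq:commB}.} Now $R=\frac12\alpha^2\nabla^2v^*(Y)[\xi,\xi]+R'$ with $|R'|\le C\alpha^3|\xi|^3$. By \eqref{eq:tweedie}, the last two terms in \eqref{eq:split} sum to
\begin{equation}\label{eq:three}
\alpha^2\,\E[g\cdot\varphi]+\frac{\alpha^4}{2}\sum_{i,j,k}\int_\Omega g_i\,\partial_{jk}v^*_i\,\partial_{jk}\mu+\E[R'\cdot g],
\end{equation}
where $\varphi=(\nabla v^*-\Lambda I)s^*+\frac12\Delta v^*$ is bounded and has a bounded gradient. The third term is at most $C\alpha^2\sqrt J\le\frac\varepsilon2J+C_\varepsilon\alpha^4$. For the first, we integrate by parts and use $\int\nabla\cdot(\varphi\rho^*)=0$ and Pinsker's inequality:
\[
\E[g\cdot\varphi]=-\int_\Omega(\nabla\cdot\varphi+s^*\cdot\varphi)(\mu-\rho^*)\le C\sqrt{\cH}.
\]
In the second term, write $g_i=p_i-s^*_i$. One integration by parts bounds the integrals containing $s_i^*$ by $C\E|p|$. For the others we use the pointwise identity
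\[
2p_i\,\partial_{jk}\mu=\mu p_ip_jp_k+\partial_k(\mu p_ip_j)+\partial_j(\mu p_ip_k)-\partial_i(\mu p_jp_k)
\]
and integrate its last three terms by parts. There are no boundary terms, because $\partial_j\mu$ and $\mu p_ip_j$ lie in $W^{1,1}$ by \eqref{eq:tweedie} and \eqref{eq:hess}. The second term of \eqref{eq:three} is therefore at most
\[
C\alpha^4\,\E\big(|p|+|p|^2+|p|^3\big)\le C\alpha^4+C\alpha\,\E|\alpha g|^3.
\]
Young's inequality gives $C\alpha x^3\le\frac\varepsilon2x^2+C_\varepsilon\alpha^4x^6$ for $x\ge0$, and $\E|\alpha g|^6\le C$ by \eqref{eq:hess}. This term is thus also at most $\frac\varepsilon2J+C_\varepsilon\alpha^4$.
\end{proof}

\section{Linear control}
For fields evaluated at $X$, write $\langle f,h\rangle_D=\E[f(X)\cdot D(X)h(X)]$, with seminorm $\|\cdot\|_D$. Set
\[
e=s-s^*,\qquad r=(s-\bar p)+(\bar s^*-s^*),\qquad\text{so that}\qquad\bar g=e-r.
\]
We have $|\bar s^*-s^*|\le\alpha K\sqrt d$ under \eqref{eq:A}. Under \eqref{eq:B}, Taylor's formula and $\E\xi=0$ give $|\bar s^*-s^*|\le C\alpha^2$. Hence
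\begin{equation}\label{eq:r}
\|r\|_D\le\sqrt\ell+\alpha K\sqrt{\bar Dd}\quad\text{under \eqref{eq:A}},\qquad
\|r\|_D\le\sqrt\ell+C\alpha^2\quad\text{under \eqref{eq:B}}.
\end{equation}

\subsection{Continuous time}\label{app:main}
\begin{proof}[Proof of Proposition~\ref{prop:main}]
By \eqref{eq:flow}, $\dot X-v^*(X)=-(De)(X)$. At times when $\ell<\infty$, averaging over $\xi$ in \eqref{eq:chain} gives
\begin{equation}\label{eq:master}
\dot\cH=-\|e\|_D^2+\langle e,r\rangle_D+\cC\le\tfrac14\|r\|_D^2+\cC.
\end{equation}
Now \eqref{eq:r} and \eqref{eq:commA} with $\varepsilon=\kappa$ prove \eqref{eq:rate}. Integrating, and using the triangle inequality in $L^2(0,T)$, we obtain
\[
\cH_t\le\Big(\sqrt{\cH_0+\tfrac14\cL}+Cd\,\amax\Big)^2+C\amax^2\int_0^t\cH_\tau\,d\tau.
\]
Gr\"onwall's lemma gives \eqref{eq:mainA}.

Under \eqref{eq:B} we use \eqref{eq:commB} instead. The finite number $h=\sup_{t\le T}\sqrt{\cH_t}$ then satisfies
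\[
h^2\le\Big(\sqrt{\cH_0+\tfrac14\cL}+C\amax^2\Big)^2+C\amax^2h.
\]
For $a,c\ge0$, the inequality $h^2\le a^2+ch$ implies $h\le a+c$. This proves \eqref{eq:mainB}.

The equality in \eqref{eq:master} also gives $\dot\cH+\frac12\|e\|_D^2\le\frac12\|r\|_D^2+\cC$. Integrating, and inserting \eqref{eq:r}, \eqref{eq:commA} and the Gr\"onwall bound on $\cH_t$, yields \eqref{eq:score}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
We may assume that the right-hand side is finite. Take $\Lambda_t=\lambda_t+1$ and let $\alpha_0\to0$. The operator $P_\alpha$ defined by $(P_\alpha f)(X)=\E\big[\E[f(X)|Y]\,\big|\,X\big]$ is a contraction on $L^2(\rho_t)$. For Lipschitz $f$,
\[
\|P_\alpha f-f\|_{L^2(\rho_t)}^2\le\E\big|\E[f(X)|Y]-f(X)\big|^2\le\E|f(Y)-f(X)|^2\to0.
\]
By density, $P_\alpha$ converges strongly to the identity. Since $p(Y)=\E[\nabla\log\rho_t(X)|Y]$, we have $\bar p=P_\alpha\nabla\log\rho_t$. Dominated convergence in time shows that $\cL$ tends to the integral in the statement. Also $\cH_0\to0$ by \eqref{eq:init}, and $\kl{\rho_T}{\rho_T^*}\le\liminf\cH_T$ by weak lower semicontinuity. The claim follows from \eqref{eq:mainA}.
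\end{proof}

\subsection{Discrete time}\label{app:euler}
We first bound the second derivative of the error with respect to the sample positions.

\begin{lemma}\label{lem:descent}
Assume \eqref{eq:A}, and fix $t$ and $\alpha\le1$. Let $(X,w)$ be chosen uniformly from $n$ pairs $(X^i,w^i)$. Let $\mu^\tau$ be the density of $Y^\tau=X+\tau w+\alpha\xi$, and put $F(\tau)=\kl{\mu^\tau}{\rho^*_t}$. Then
\[
F'(0)=\E[w\cdot\bar g(X)],\qquad F''(\tau)\le\Big(\frac{10d+4\log n}{\alpha^2}+K\Big)\E|w|^2.
\]
\end{lemma}

\begin{proof}
For a finite Gaussian mixture we may differentiate under the integral. This gives the formula for $F'(0)$, and
\[
F''=\int_\Omega\frac{(\partial_\tau\mu^\tau)^2}{\mu^\tau}+\E\big[w\cdot(\nabla^2\log\mu^\tau-\nabla s^*)(Y^\tau)\,w\big].
\]
Since $(\partial_\tau\log\mu^\tau)(Y^\tau)=\E[w\cdot\xi\,|\,Y^\tau]/\alpha$, the first term is at most $\E|w|^2/\alpha^2$. By \eqref{eq:hess},
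\[
F''\le\alpha^{-2}\,\E\Big[|w|^2\,\E\big[|\xi|^2\,\big|\,Y^\tau\big]\Big]+K\,\E|w|^2.
\]
Given $Y^\tau$, the noise takes values $\xi_j$ with probabilities $e^{-|\xi_j|^2/2}/Z$. The index $j$ runs over the samples and, on $\Tor^d$, over their integer translates. The actual noise is one of these values, so $Z\ge e^{-|\xi|^2/2}$. Moreover,
\[
\sum_je^{-|\xi_j|^2/4}\le n(1+2\sqrt\pi\alpha)^d\le ne^{2d}.
\]
By Jensen's inequality,
\[
\E\big[|\xi|^2\,\big|\,Y^\tau\big]\le4\log\E\big[e^{|\xi|^2/4}\,\big|\,Y^\tau\big]\le4\log n+8d+2|\xi|^2.
\]
The claim follows because $w$ and $\xi$ are independent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:euler}]
Fix $k$, and evaluate $X$, $e$, $r$ and $D$ at time $t_k$. Put $w=-(De)(X)$, so that $\E|w|^2\le\bar D\|e\|_D^2$. We split the Euler step into a jump followed by a straight motion:
\[
Z_t=X+\Delta t\,w+(t-t_k)v^*_{t_k}(X),\qquad t_k\le t\le t_{k+1}.
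\]
Then $Z_{t_{k+1}}=X_{t_{k+1}}$. Let $\tilde\cH_t$, $\tilde J_t$ and $\tilde\cC_t$ be the quantities $\cH$, $J$ and $\cC$ formed from $Z_t$, $\alpha_t$ and $\rho^*_t$. Write $\vartheta=\vartheta_1+\vartheta_2$ with $\vartheta_2=\bar DL^2\Delta t^2/(\kappa\amin^2)$. For the jump, Lemma~\ref{lem:descent} gives
\[
\tilde\cH_{t_k}\le\cH_{t_k}+\Delta t\big(-(1-\vartheta_1)\|e\|_D^2+\langle e,r\rangle_D\big).
\]
During the straight motion, the velocity defect $u_t=\dot Z_t-v^*_t(Z_t)$ satisfies
\[
|u_t|\le|v^*_{t_k}(X)-v^*_t(X)|+L|Z_t-X|\le\Delta t\,\big(L|w|+V(X)\big).
\]
Lemma~\ref{lem:chain} and Young's inequality give
\[
\frac{d}{dt}\tilde\cH_t\le\tilde\cC_t+\frac\kappa2\tilde J_t+\frac{\E|u_t|^2}{2\kappa\alpha_t^2}
\le\tilde\cC_t+\frac\kappa2\tilde J_t+\vartheta_2\|e\|_D^2+\frac{\Delta t^2}{\kappa\amin^2}\E V(X)^2.
\]
We add the two estimates and use $-(1-\vartheta)\|e\|_D^2+\langle e,r\rangle_D\le\|r\|_D^2/(4(1-\vartheta))$. Join the functions $\tilde\cH_t$ on the intervals $(t_k,t_{k+1}]$. Since $\tilde\cH_{t_{k+1}}=\cH_{t_{k+1}}$, summing over the steps gives, for all $t\in(0,T]$,
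\[
\tilde\cH_t\le\cH_0+\sum_{k=0}^{N_T-1}\frac{\|r_{t_k}\|_D^2\,\Delta t}{4(1-\vartheta)}+\cR+\int_0^t\Big(\tilde\cC_\tau+\frac\kappa2\tilde J_\tau\Big)d\tau.
\]
By Lemma~\ref{lem:comm} with $\varepsilon=\kappa/2$, the integrand is at most $C\amax^2(d^2+\tilde\cH_\tau)$ under \eqref{eq:A}, and at most $C(\amax^2\tilde\cH_\tau^{1/2}+\amax^4)$ under \eqref{eq:B}. Inserting \eqref{eq:r} and $\vartheta\le1/2$ gives the two integrated inequalities in the proof of Proposition~\ref{prop:main}, with the stated replacement. The function $\tilde\cH$ is bounded and piecewise continuous, so we conclude in the same way.
\end{proof}

\section{H\"older control}\label{app:holder}
When $\Lambda<\lambda$, the term $(\lambda-\Lambda)J$ in Lemma~\ref{lem:comm} must be bounded in terms of $\cH$. The constant $2$ in the next lemma is the source of the factor $2$ in $\theta$.

\begin{lemma}\label{lem:fisher}
Assume \eqref{eq:A} and \eqref{eq:B}. For every $\varepsilon>0$ there is $C_0\ge3$ such that, for every probability measure $\rho$, every $\alpha$, and every $G$ with $\cH+C_0\alpha^4\le G\le1$,
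\[
J\le(2+\varepsilon)\,G\log(C_0/G).
\]
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1/2)$. The constants $C$ below may depend on $\delta$, and $C_0$ is chosen last. Let $\nu=\gamma_\alpha*\rho^*$ and $S=\sup|s^*|$. We have $\rho^*(y+z)\le e^{S|z|}\rho^*(y)$, $|\nabla^2\rho^*|\le C\rho^*$, and $\nabla\nu=\gamma_\alpha*(s^*\rho^*)$. Together with Taylor's formula, these give
\begin{equation}\label{eq:nu}
|\nu/\rho^*-1|\le C\alpha^2,\qquad|\nabla\log\nu|\le S,\qquad|\nabla\log\nu-s^*|\le C\alpha.
\end{equation}
Since $C_0\alpha^4\le1$, we may assume that $\alpha S\le\delta$ and $\rho^*\le(1+\delta)\nu$. The inequality $x\log x-x+1\ge(x-1)^2/(2\max(x,1))$ gives $\int(\mu-\rho^*)^2/\max(\mu,\rho^*)\le2\cH$. Hence, for $C_0$ large,
\begin{equation}\label{eq:chi}
\chi:=\int_\Omega\frac{(\mu-\nu)^2}{\max(\mu,\nu)}\le2(1+\delta)^2\cH+C\alpha^4\le2(1+\delta)^2G.
\end{equation}
We work with the slowly varying envelope
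\[
W(y)=\max_{z\in\R^d}\ \max(\mu,\nu)(z)\,e^{-\delta|y-z|/\alpha}.
\]
It satisfies $W\ge\max(\mu,\nu)$ and $\gamma_\alpha*(\mu+\nu)\le CW$, and $\log W$ is $(\delta/\alpha)$-Lipschitz. In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega,dy/W)$.

\emph{Step 1: a weighted gradient bound.} We claim that
\begin{equation}\label{eq:grad}
\|\alpha\nabla(\mu-\nu)\|^2\le\frac{2(1+\delta)^2}{(1-\delta)^3}\,G\log(C/G).
\end{equation}
We may assume $\rho\ne\rho^*$. For $\tau\in[\delta,1]$, let $u=u_\tau=\gamma_{\alpha\sqrt\tau}*(\rho-\rho^*)$, which is not identically zero. For $0\le j\le3$ we have $\alpha^j|\nabla^ju|\le C\gamma_\alpha*(\mu+\nu)$. This bound is integrable and at most $CW$, which justifies the differentiations and integrations by parts below.

Put $\mathsf Au=-\alpha^2W\nabla\cdot(W^{-1}\nabla u)$ and $f=\alpha^2\nabla\log W\cdot\nabla u$. Then $2\partial_\tau u=-\mathsf Au+f$ and $|f|\le\delta|\alpha\nabla u|$. The quantities $N=\|u\|^2$ and $Q=\|\alpha\nabla u\|^2/N=\langle\mathsf Au,u\rangle/N$ satisfy
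\begin{align*}
N'&=-QN+\langle f,u\rangle\le-\big(Q-\delta\sqrt Q\big)N,\\
NQ'&=-\|\mathsf Au-Qu\|^2+\langle\mathsf Au-Qu,f\rangle\le\tfrac14\|f\|^2\le\tfrac14\delta^2QN.
\end{align*}
The second inequality gives $Q(\tau)\ge(1-\delta)Q(1)$. Since $Q-\delta\sqrt Q\ge(1-\delta)Q-1$, the first then gives
\[
\log\frac{N(\delta)}{N(1)}\ge(1-\delta)^3Q(1)-1.
\]
From $\gamma_{\alpha\sqrt\delta}\le\delta^{-d/2}\gamma_\alpha$ we get $|u_\delta|\le\delta^{-d/2}W$, so $N(\delta)\le\delta^{-d/2}\int|u_\delta|\le2\delta^{-d/2}$. Thus
\[
\|\alpha\nabla u_1\|^2\le(1-\delta)^{-3}N(1)\log\big(C/N(1)\big).
\]
We have $N(1)\le\chi\le2(1+\delta)^2G\le5$, and $x\log(C/x)$ increases on $(0,5]$ when $C\ge15$. This proves \eqref{eq:grad}.

\emph{Step 2: the envelope is usually close to $\mu$.} Let $B=\{W>(1+\delta)^2\mu\}$. We claim that
\begin{equation}\label{eq:bad}
\int_BW\le C\chi.
\end{equation}
On the part of $B$ where $W\le(1+\delta)\nu$, we have $\nu>(1+\delta)\mu$ and hence $W\le C(\mu-\nu)^2/\nu$. This part contributes at most $C\chi$.

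Now suppose that $W(y)>(1+\delta)\nu(y)$, and let $z$ attain the maximum that defines $W(y)$. Since $\alpha S\le\delta$, we have $\nu(y)\ge\nu(z)e^{-\delta|y-z|/\alpha}$. It follows that $\mu(z)>(1+\delta)\nu(z)$ and $W(y)=\mu(z)e^{-\delta|y-z|/\alpha}$. Choose $a\in(0,1)$ with $(1+\delta)e^{-a^2/2-\delta a}\ge1+\delta/2$, and consider the half-ball
\[
\{x:\ |x-z|\le a\alpha,\ (x-z)\cdot p(z)\ge0\}.
\]
By \eqref{eq:hess}, $\nabla^2\log\mu\succeq-I/\alpha^2$. On the half-ball we therefore have $\mu(x)\ge e^{-a^2/2}\mu(z)$, while $\nu(x)\le e^{\delta a}\nu(z)$. So the half-ball lies in $U=\{\mu\ge(1+\delta/2)\nu\}$, and averaging over it gives
\[
W(y)\le C\alpha^{-d}\int_{\R^d}e^{-\delta|y-x|/\alpha}(\mu\mathbf 1_U)(x)\,dx.
\]
The integral of the right-hand side over $y\in\Omega$ is at most $C\int_\Omega\mu\mathbf 1_U$. This is at most $C\chi$, because $\mu\le C(\mu-\nu)^2/\mu$ on $U$. This proves \eqref{eq:bad}.

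\emph{Step 3: conclusion.} By \eqref{eq:tweedie} and Jensen's inequality,
\[
\alpha^2|g|^2\mu\le2\mu\,\E\big[|\xi|^2\,\big|\,Y=\cdot\,\big]+2S^2\mu\le C\gamma_{\sqrt2\alpha}*\rho=C\gamma_\alpha*\mu\le CW.
\]
Hence $B$ contributes at most $C\chi$ to $J$. Outside $B$ we use $1/\mu\le(1+\delta)^2/W$ and the identity
\[
\mu g=\nabla(\mu-\nu)-(\mu-\nu)\nabla\log\nu+\mu(\nabla\log\nu-s^*).
\]
With \eqref{eq:nu}, \eqref{eq:chi} and \eqref{eq:grad}, this gives
\[
J\le(1+\delta)^3\|\alpha\nabla(\mu-\nu)\|^2+C(\chi+\alpha^4)\le\frac{2(1+\delta)^5}{(1-\delta)^3}\,G\log(C/G)+CG.
\]
Choose $\delta$ so that the prefactor is at most $2+\varepsilon$. Then choose $C_0$ large enough to absorb $CG$ into the logarithm.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
Fix $\varepsilon\in(0,1)$, take $C_0$ from Lemma~\ref{lem:fisher}, and set
\[
a_t=(\lambda_t-\Lambda_t)_+,\qquad c_t=(2+\varepsilon)(a_t+\varepsilon),\qquad G_t=\cH_t+C_0\amax^4+\frac12\int_t^T\ell_\tau\,d\tau.
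\]
By \eqref{eq:master}, \eqref{eq:r} and \eqref{eq:commB}, we have $\dot G_t\le(a_t+\varepsilon)J_t+C_\varepsilon G_t$. As long as $G_t\le1$, Lemma~\ref{lem:fisher} and $c_t\ge2\varepsilon$ give
\[
\dot G_t\le c_tG_t\log(C_1/G_t)
\]
for some $C_1\ge C_0$ depending on $\varepsilon$. This is a linear differential inequality for $\log(C_1/G_t)$, and it yields
\[
G_t\le C_1(G_0/C_1)^{\theta_\varepsilon},\qquad\theta_\varepsilon=\exp\Big(-\int_0^Tc_t\,dt\Big).
\]
Since $a_t\le2L$, the exponent $\theta_\varepsilon$ is bounded away from zero and tends to $\theta$ as $\varepsilon\to0$, uniformly in the schedule. Also $G_0\le C_0\cE$. For small $\cE$ the bound on $G_t$ is less than $1$, so by continuity it holds up to time $T$. Choose $\varepsilon$ with $\theta_\varepsilon\ge\theta-\eta/2$, and then $\cE_0$ small enough that $\cE^{\eta/2}$ absorbs the constants.
\end{proof}

\section{An expanding lattice}\label{app:sharp}
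The example first gathers the mass onto a lattice that is too fine for the loss to detect. The flow then stretches the lattice.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{The equation.} Let $v^*_t(x)=\lambda_t\sin(2\pi x)/(2\pi)$, and let $\rho^*_t$ be the image of the uniform density under its flow. Then $\rho^*$ is smooth and positive, and it solves \eqref{eq:fpe} with $D=1$ and $b_t=v^*_t+\partial_x\log\rho^*_t$. For $t\le1$ we have $\rho^*_t=1$ and $b_t=0$. The origin is a fixed point of the flow, so
\[
m:=\rho^*_T(0)=\exp\Big(-\int_0^T\lambda_t\,dt\Big).
\]
Take the schedule with growth rate $\Lambda_t$ and $\alpha_0^2=\log n/(2\pi^2n^2)$. It is constant on $[0,1]$, and $\theta=(m\alpha_T/\alpha_0)^2$.

\emph{The flow and its loss.} Let $X_0$ be uniform on $[0,1)$, so that $\cH_0=0$. For $t\le1$, set
\[
X_t=(1-t)X_0+t\lfloor nX_0\rfloor/n.
\]
This solves \eqref{eq:flow} with $s_t(x)=(x-\lfloor nx\rfloor/n)/(1-t)$ for $t<1$, and $|s_t(X_t)|\le1/n$.

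The law $\rho_t$ has period $1/n$. Convolution with $\gamma_{\alpha_0}$ multiplies the Fourier coefficient at frequency $nk$ by $n^{-k^2}$. Hence $\|\mu_t-1\|_\infty\le C/n$, and $\|\log\mu_t\|_\infty\le C/n$ for large $n$. Since $\log\mu_t$ also has period $1/n$,
\[
\|\gamma_{\alpha_0}*\partial_x\log\mu_t\|_\infty\le\frac Cn\sum_{k\ne0}2\pi n|k|\,n^{-k^2}\le\frac Cn.
\]
Thus $\ell_t\le Cn^{-2}$ for $t<1$.

At time $1$ the law consists of $n$ equal atoms. From then on, take $s_t=\gamma_{\alpha_t}*\partial_x\log\mu_t$. This defines an ordinary differential equation on $(\Tor^1)^n$ that is smooth in the positions, so it has a solution up to time $T$. Along it $\ell_t=0$. Therefore $\cL\le Cn^{-2}$.

\emph{The final error.} We use only that $\rho_T$ consists of $n$ atoms of mass $1/n$. It suffices to consider those $n$ for which $\cH_T\le n^{-2\theta}$. Along them, $\rho_T\to\rho^*_T$ weakly, by Pinsker's inequality and $\alpha_T\to0$.

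Fix $\varepsilon>0$ with $(1+\varepsilon)^6<2$, and let $N=\lceil(1+\varepsilon)^3mn\rceil$. The Fej\'er kernel
\[
F_N(x)=\frac{\sin^2(\pi Nx)}{N\sin^2(\pi x)}
\]
is a nonnegative trigonometric polynomial of degree less than $N$ and integral one. There is $\delta=\delta(\varepsilon)>0$ such that $F_N(x)\ge N/(1+\varepsilon)$ for $|x|\le\delta/N$. If $q(x)$ counts the atoms within distance $\delta/N$ of $x$, then
\[
F_N*\rho_T\ge(1+\varepsilon)^2m\,q.
\]
Since $F_N*\rho^*_T\to\rho^*_T$ uniformly, there is a fixed interval $I$ around $0$ on which $F_N*\rho^*_T\le(1+\varepsilon)m$ for large $n$. The function $q$ takes nonnegative integer values, so $|F_N*(\rho_T-\rho^*_T)|\ge\varepsilon mq$ on $I$. With $I'$ the middle half of $I$, we get for large $n$
\begin{equation}\label{eq:lower}
\|F_N*(\rho_T-\rho^*_T)\|_{L^1}\ge\varepsilon m\,\frac{2\delta}{N}\,n\,\rho_T(I')\ge c,
\end{equation}
where $c>0$ does not depend on $n$.

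Let $P=F_N*(\mu_T-\gamma_{\alpha_T}*\rho^*_T)$. Pinsker's inequality and \eqref{eq:nu} give $\|P\|_{L^1}\le\sqrt{2\cH_T}+C\alpha_T^2$. Comparing Fourier coefficients,
\[
F_N*(\rho_T-\rho^*_T)=\sum_{j\ge0}\frac{(-\alpha_T^2/2)^j}{j!}\,\partial_x^{2j}P.
\]
Bernstein's inequality states that $\|\partial_xf\|_{L^1}\le2\pi N\|f\|_{L^1}$ for trigonometric polynomials $f$ of degree at most $N$. Applying it term by term and using \eqref{eq:lower}, we find
\[
c\le e^{2\pi^2\alpha_T^2N^2}\big(\sqrt{2\cH_T}+C\alpha_T^2\big)=n^{\theta(1+\varepsilon)^6+o(1)}\big(\sqrt{2\cH_T}+C\alpha_T^2\big).
\]
The term with $\alpha_T^2=O(n^{-2}\log n)$ tends to zero, because $\theta(1+\varepsilon)^6<2$. Hence $\cH_T\ge n^{-2\theta(1+\varepsilon)^6-o(1)}$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\end{document}
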